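# Elementary Proofs for Iterative Projection Methods in Structured Sparsity Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rosasco, Mosci, Santoro, Verri and Villa showed that the minimizer of a smooth, strictly convex data term plus a one-homogeneous penalty is the unique fixed point of a map built from a projection. They also gave an iteration that computes this projection when the penalty is a sum of norms. We prove both theorems, in arbitrary real Hilbert spaces, directly from the inequality that characterizes a projection. The first proof uses no conjugate functions, proximity operators or subdifferential calculus. The second uses no Lagrange multipliers or subsequences, and it treats all admissible step-sizes at once.

## 1 Introduction

In this paper we simplify the analysis of the iterative projection method of Rosasco, Mosci, Santoro, Verri and Villa [15] (see also [14]).

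The lasso, the group lasso, multiple kernel learning and total variation denoising all combine a smooth data term with a convex, one-homogeneous penalty. Their common treatment in [15] rests on two theorems. The main one, Theorem 1, turns the minimization into a fixed point equation involving a projection. Its companion, Theorem 2, computes that projection. We prove both and keep their numbering.

Theorem 1 is obtained in [15] from Fenchel duality. The shortest other route we know starts from the fixed point property of the proximal gradient map [5, 3]. It then identifies the proximity operator of the penalty by means of Moreau's decomposition [13].

Theorem 2 and its proof extend those of Chambolle [1] for total variation, and recent work still refers back to his argument [11]. A Hilbert space formulation of the iteration, also derived from Lagrange multipliers, appears in [9]. The dual splitting method of [4] computes the same projection by a different iteration.

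Each simplification comes from one observation. For Theorem 1, the penalty need not be recovered from its dual description. Two variations show that the minimizer is a fixed point, and monotonicity of the gradient excludes a second one. For Theorem 2, every block of the iteration is a Frank–Wolfe step on a ball. A single quantity then bounds the error from above and the progress of a step from below.

The devices we combine are classical. Varying a solution along its own ray is standard for variational inequalities with a homogeneous term [6], as is proving uniqueness by adding two inequalities [12]. The quantity just mentioned is the Frank–Wolfe duality gap [7, 10], a familiar error bound in total variation denoising [16, 2]. For the use of the curvature of a ball in Frank–Wolfe methods, see [8] and the references there. Our contribution is to assemble these devices into direct proofs. We have not seen the Frank–Wolfe reading of Chambolle's iteration elsewhere.

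Section 2 states the results, Section 3 compares the arguments with earlier ones, and Section 4 concludes. All proofs are in Appendix A, beginning with those of the two theorems.

## 2 Iterative Projection Algorithm

We fix the assumptions and recall the algorithm. We then treat the fixed point equation and the computation of the projection in turn.

### 2.1 Setting

Let $\mathcal H$ be a real Hilbert space and $\tau>0$. The functional to be minimized is

$$\mathcal E_\tau(f)=F(f)+2\tau J(f).$$

Here $F:\mathcal H\to\mathbb R$ is convex and differentiable. The penalty $J:\mathcal H\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous, coercive, convex and one-homogeneous. The last condition means that $J(0)=0$ and $J(tf)=tJ(f)$ for $t>0$.

Together with homogeneity, convexity gives $J(f+h)\le J(f)+J(h)$, and coercivity gives $J\ge0$. The set

$$K=\partial J(0)=\{z\in\mathcal H:\ \langle z,h\rangle\le J(h)\ \text{ for all } h\in\mathcal H\} \tag{1}$$

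is therefore closed and convex and contains $0$.

Besides calculus, our only tool is the projection theorem. If $C$ is nonempty, closed and convex, each $g$ has a unique nearest point $\pi_C(g)$ in $C$, and

$$x=\pi_C(g)\iff x\in C\ \text{ and }\ \langle g-x,z-x\rangle\le0\ \text{ for all } z\in C. \tag{2}$$

### 2.2 Algorithm

For $\sigma>0$ define

$$\mathcal T_\sigma(f)=\left(I-\pi_{\frac\tau\sigma K}\right)\left(f-\frac1{2\sigma}\nabla F(f)\right).$$

The algorithm of [15] starts from $f^0=0$ and sets $f^{n+1}=\mathcal T_\sigma(f^n)$.

### 2.3 Fixed Point Equation

**Theorem 1** *Let $\tau,\sigma>0$, let $F$ be strictly convex and differentiable, and let $J$ be lower semicontinuous, coercive, convex and one-homogeneous. Then the minimizer $f^*$ of $\mathcal E_\tau$ is a fixed point of $\mathcal T_\sigma$, and there is no other.*

As in [15], the statement presupposes a minimizer. The proof there takes $\mathcal E_\tau$ to be coercive. This holds when $F$ is bounded below, as in all the examples of [15], but it is not automatic. On $\mathbb R$, the choice $F(x)=e^x+3x$, $J(x)=|x|$, $\tau=1$ gives $\inf\mathcal E_\tau=-\infty$.

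The next proposition supplies the minimizer in the coercive case. It also shows that when there is no minimizer, there is no fixed point either.

**Proposition 1** *(i) A convex, lower semicontinuous, coercive function $E:\mathcal H\to\mathbb R\cup\{+\infty\}$ with $E(0)<\infty$ has a minimizer.*

*(ii) In the setting of Section 2.1, with $F$ not necessarily strictly convex, the fixed points of $\mathcal T_\sigma$ are exactly the minimizers of $\mathcal E_\tau$.*

Convergence of the algorithm follows by the contraction argument of [15], which we include for completeness.

**Corollary 1** *Suppose also that $F$ is twice continuously differentiable, with $bI\le\nabla^2F(f)\le aI$ for all $f$, where $a\ge b>0$. Then $\mathcal T_\sigma$ is Lipschitz with constant*

$$L_\sigma=\max\left\{\left|1-\frac a{2\sigma}\right|,\left|1-\frac b{2\sigma}\right|\right\},$$

*and $\|f^n-f^*\|\le L_\sigma^n\|f^0-f^*\|$. The choice $\sigma=(a+b)/4$ gives $L_\sigma=(a-b)/(a+b)<1$.*

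### 2.4 Computing the Projection

Now let $\mathcal J_k:\mathcal H\to\mathcal G_k$, $k=1,\dots,p$, be bounded linear operators into real Hilbert spaces, and let

$$J(f)=\sum_{k=1}^p\|\mathcal J_kf\|.$$

The set $K$ is still defined by (1). In this subsection we need neither coercivity nor any condition on the kernels.

Give $\mathcal G=\prod_k\mathcal G_k$ its Hilbert norm, $\|v\|^2=\sum_k\|v_k\|^2$. Put $\mathcal Jf=(\mathcal J_1f,\dots,\mathcal J_pf)$, with adjoint $\mathcal J^T$, and

$$B=\{v\in\mathcal G:\ \|v_k\|\le1\text{ for all }k\}.$$

**Theorem 2** *Let $g\in\mathcal H$ and $\lambda>0$, and let $\eta>0$ satisfy $\eta\|\mathcal J\mathcal J^T\|\le1$. Define $v^0=0$ and*

$$v_k^{q+1}=\frac{v_k^q-\eta\,\mathcal J_k(\mathcal J^Tv^q-g/\lambda)}{1+\eta\,\|\mathcal J_k(\mathcal J^Tv^q-g/\lambda)\|}. \tag{3}$$

*Then $\|\lambda\mathcal J^Tv^q-\pi_{\lambda K}(g)\|\to0$ as $q\to\infty$.*

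In [15] the norm on $\mathcal G$ is written as $\sum_k\|v_k\|$, although the computations use the Hilbert norm. Theorem 2 covers both readings. Indeed, the Hilbert operator norm of $\mathcal J\mathcal J^T$ equals its spectral radius, so it is at most the operator norm for any equivalent norm.

The description of $K$ from which [15] starts becomes a consequence of the theorem. The proof also yields an explicit rate, which we do not claim to be optimal.

**Corollary 2** *We have $K=\mathcal J^TB$. Moreover, under the assumptions of Theorem 2, for every $q\ge1$,*

$$\|\lambda\mathcal J^Tv^q-\pi_{\lambda K}(g)\|^2\le\left(\|g\|^2+\frac{4p\lambda^2}{\eta}\right)\sqrt{\frac p{2q}}.$$

## 3 Discussion

We now list what the new proofs remove.

**Fixed point equation.** The proof in [15] uses three facts from convex analysis: the sum rule for subdifferentials, the inversion rule $z\in\partial J(f)\Leftrightarrow f\in\partial J^*(z)$, and the identification of $J^*$ with the indicator function of $K$. It then solves an auxiliary dual minimization problem.

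The proximal route [5, 3] is brief once its ingredients are granted. These are the existence and variational characterization of the proximity operator, the optimality condition for $\mathcal E_\tau$, Moreau's decomposition, and again the computation of $J^*$.

Both routes contain the duality formula $J(f)=\sup_{z\in K}\langle z,f\rangle$ in some form. Proof 1 uses only the half $J(f)\ge\langle z,f\rangle$, which is the definition of $K$. The other half is replaced by the addition of two inequalities.

**Projection.** The proof in [15], following [1], has five stages:

1. It describes $K$ by the sum and chain rules.
2. It derives the Karush–Kuhn–Tucker conditions.
3. It shows that the residual does not increase.
4. It analyzes the case of equality, separately for the largest step-size.
5. It applies that analysis to the limit of a convergent subsequence of $(v^q)$.

Proof 2 keeps only the third stage, in a quantitative form, and adds a one-line error bound. Dropping the fifth stage also closes a gap in [15], since a bounded sequence in an infinite dimensional $\mathcal G$ need not have a norm convergent subsequence.

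## 4 Conclusions

Both theorems of [15] follow from the projection inequality (2) and the definition of $K$, with no restriction on the dimension. The estimate that proves convergence of (3) also gives a rate and, through (8) below, a computable bound on the error at each step.

## A Proofs

Proofs 1 and 2 are independent of each other and of the rest of this appendix. We begin with the fixed point equation.

**Proof 1 (Theorem 1)** Put $\lambda=\tau/\sigma$ and $w(f)=-\nabla F(f)/(2\tau)$. The equation $\mathcal T_\sigma(f)=f$ says that $\lambda w(f)=\pi_{\lambda K}(f+\lambda w(f))$. By (2), it is equivalent to

$$w(f)\in K\quad\text{and}\quad\langle z,f\rangle\le\langle w(f),f\rangle\ \text{ for all }z\in K. \tag{4}$$

*The minimizer satisfies (4).* Since $\mathcal E_\tau(0)$ is finite, so is $J(f^*)$. For $h\in\mathcal H$ and $0<t<1$, minimality gives

$$\frac{F(f^*)-F(f^*+th)}{2\tau t}\le\frac{J(f^*+th)-J(f^*)}{t}.$$

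The right side is at most $J(h)$, and it equals $-J(f^*)$ when $h=-f^*$. Letting $t\downarrow0$, we obtain

$$\langle w(f^*),h\rangle\le J(h)\ \text{ for all }h,\qquad J(f^*)\le\langle w(f^*),f^*\rangle. \tag{5}$$

The first inequality says that $w(f^*)\in K$. The second completes (4), because $\langle z,f^*\rangle\le J(f^*)$ for $z\in K$.

*No other point does.* Let $f$ satisfy (4). Take $z=w(f^*)$ in (4) for $f$, take $z=w(f)$ in (4) for $f^*$, and add. The result is

$$\langle\nabla F(f)-\nabla F(f^*),f-f^*\rangle\le0.$$

The derivative of a strictly convex function increases strictly along every line, so $f=f^*$. ∎

Next we treat the iteration for the projection.

**Proof 2 (Theorem 2)** Since $\pi_{\lambda K}(g)=\lambda\pi_K(g/\lambda)$, we may take $\lambda=1$. We omit the index $q$ and mark step $q+1$ by a superscript $+$. Set

$$u=\mathcal J^Tv-g,\qquad h=\mathcal Ju,\qquad r_k=\|h_k\|,$$

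and write $h_k=-r_ks_k$ with $\|s_k\|\le1$. Then (3) is the convex combination

$$v_k^+=v_k+t_k(s_k-v_k),\qquad t_k=\frac{\eta r_k}{1+\eta r_k}. \tag{6}$$

By induction $v\in B$, and so $\mathcal J^Tv\in K$ by (1) and the Cauchy–Schwarz inequality. Define the gaps

$$\gamma_k=\langle h_k,v_k-s_k\rangle=r_k+\langle h_k,v_k\rangle\in[0,2r_k]. \tag{7}$$

*The gaps bound the error.* Let $z=\pi_K(g)$. Using (2) and then (1),

$$\|\mathcal J^Tv-z\|^2\le\langle u,\mathcal J^Tv-z\rangle\le\langle h,v\rangle+J(-u)=\sum_k\gamma_k. \tag{8}$$

*The gaps tend to zero.* As $s_k$ and $v_k$ lie in the unit ball,

$$r_k\|s_k-v_k\|^2\le2r_k(1-\langle s_k,v_k\rangle)=2\gamma_k.$$

Put $d=v^+-v$, so that $u^+=u+\mathcal J^Td$. Since $\|\mathcal J^Td\|^2\le\|d\|^2/\eta$ and $t_k/\eta=(1-t_k)r_k$, we get

$$
\begin{aligned}
\|u^+\|^2-\|u\|^2&\le2\langle h,d\rangle+\frac{\|d\|^2}\eta\\
&\le\sum_k\big(-2t_k\gamma_k+2t_k(1-t_k)\gamma_k\big)=-2\sum_kt_k^2\gamma_k.
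\end{aligned} \tag{9}
$$

Fix $\varepsilon>0$. If $\gamma_k\ge\varepsilon$ for some $k$, then $r_k\ge\varepsilon/2$ by (7), so $\|u\|^2$ drops by at least $2\varepsilon\big(\frac{\eta\varepsilon}{2+\eta\varepsilon}\big)^2$. Since $\|u\|^2$ is nonnegative and never increases, this happens at only finitely many steps. Thus all the gaps tend to zero, and (8) gives the theorem. ∎

The remaining proofs concern the complementary statements. Part (i) of the next one is the classical argument with nested convex sets.

**Proof 3 (Proposition 1)** (i) Choose real numbers $m_n$ decreasing strictly to $\inf E$. The sets $C_n=\{E\le m_n\}$ are nonempty, closed, convex, bounded and nested. Let $x_n=\pi_{C_n}(0)$. For $l\ge n$, (2) gives

$$\|x_l-x_n\|^2\le\|x_l\|^2-\|x_n\|^2.$$

The norms $\|x_n\|$ are thus nondecreasing and bounded, so $(x_n)$ is a Cauchy sequence. Its limit lies in every $C_n$ and hence minimizes $E$.

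(ii) Proof 1 shows, without using strict convexity, that every minimizer is a fixed point. Conversely, let $\mathcal T_\sigma(f)=f$ and $w=w(f)$. Consider the data term

$$Q(h)=\sigma\left\|h-f-\tfrac\tau\sigma w\right\|^2.$$

By (i), $Q+2\tau J$ has a minimizer. The fixed point map associated with $Q$ is constant, with value $\mathcal T_\sigma(f)=f$, so this minimizer is $f$. Since $-\nabla Q(f)/(2\tau)=w$, (5) applied to $Q$ gives $\langle w,h\rangle\le J(h)$ for all $h$, and $J(f)\le\langle w,f\rangle$. By convexity of $F$,

$$\mathcal E_\tau(h)\ge F(f)-2\tau\langle w,h-f\rangle+2\tau\langle w,h\rangle\ge\mathcal E_\tau(f)$$

for every $h$. ∎

**Proof 4 (Corollary 1)** Since $b>0$, the function $F$ is strictly convex and bounded below, so $f^*$ exists by Proposition 1(i).

Let $C=\frac\tau\sigma K$ and $\delta=\pi_C(x)-\pi_C(y)$. Adding two instances of (2) gives $\|\delta\|^2\le\langle x-y,\delta\rangle$, and hence $\|x-y-\delta\|\le\|x-y\|$. So $I-\pi_C$ is $1$-Lipschitz.

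The derivative of $I-\nabla F/(2\sigma)$ is self-adjoint with norm at most $L_\sigma$. By the mean value inequality, $\mathcal T_\sigma$ is $L_\sigma$-Lipschitz. It fixes $f^*$ by Theorem 1, and the estimate follows by induction. ∎

**Proof 5 (Corollary 2)** We saw in Proof 2 that $\mathcal J^TB\subset K$. For $g\in K$, Theorem 2 gives $\inf_{v\in B}\|\mathcal J^Tv-g\|=0$. This infimum is attained, by Proposition 1(i) applied in $\mathcal G$ to the function equal to $\|\mathcal J^Tv-g\|$ on $B$ and to $+\infty$ elsewhere. Thus $K=\mathcal J^TB$.

For the rate, keep the notation of Proof 2, with $\lambda=1$, and set

$$\Delta_q=\|u^q\|^2-\|z-g\|^2=2\langle u^q,\mathcal J^Tv^q-z\rangle-\|\mathcal J^Tv^q-z\|^2.$$

By (8),

$$\|\mathcal J^Tv^q-z\|^2\le\Delta_q\le2\sum_k\gamma_k.$$

The numbers $\alpha_q=\eta\Delta_q/(4p)$ are nonincreasing by (9). At step $q$ some block has $\gamma_k\ge\Delta_q/(2p)$. For that block (7) gives $\eta r_k\ge\alpha_q$, so $t_k\ge\alpha_q/(1+\alpha_0)$. Then (9) yields

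$$\alpha_{q+1}\le\alpha_q(1-c\,\alpha_q^2),\qquad c=\frac1{p(1+\alpha_0)^2}.$$

As long as $\alpha_{q+1}>0$, it follows that $\alpha_{q+1}^{-2}\ge\alpha_q^{-2}+2c$. Hence $\alpha_q\le(2cq)^{-1/2}$ for all $q\ge1$, that is,

$$\Delta_q\le\left(\Delta_0+\frac{4p}\eta\right)\sqrt{\frac p{2q}}.$$

Finally $\Delta_0\le\|g\|^2$. Replacing $g$ by $g/\lambda$ and multiplying by $\lambda^2$ gives the stated bound. ∎
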